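# A 2/3 Barrier for Fixed Half-Edge Relaxations of the Maximum Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paluch, Elbassioni and van Zuylen bound the optimum of the maximum asymmetric traveling salesman problem by the weight of one perfect matching, in a graph where every edge is cut into two halves. They show that some tour has at least 2/3 of this weight. We prove that this ratio is optimal in a broad class of such constructions. Take any graph, of any size, fixed before the weights are known. Suppose that every edge of the instance is cut into a bounded number of pieces, every tour extends to a perfect matching, and fractional perfect matchings use a bounded number of pieces at each city. If there are enough cities, some perfect matching contains all pieces of many disjoint triangles. The ratio is then at most 2/3, however the weights are divided into nonnegative shares. We also prove a bound of 2/3 + o(1) for every bipartite matching relaxation whose weights are fixed nonnegative combinations of the input weights, each used a bounded number of times.

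**Keywords and phrases** maximum asymmetric traveling salesman problem, half-edges, matching gadgets, lower bound

## 1 Introduction

An instance of the maximum asymmetric traveling salesman problem (MAX ATSP) consists of $n$ cities and a weight $w(e)\ge 0$ for every arc $e=(i,j)$. We write $OPT(w)$ for the largest weight of a tour. Algorithms for the problem serve as subroutines for shortest superstrings and maximal compression. Most of them start from a cycle cover, and they lose weight on its short cycles.

Kaplan, Lewenstein, Shafrir and Sviridenko [5] obtained the guarantee 2/3 by linear programming. Paluch, Elbassioni and van Zuylen [14] obtained it from a single perfect matching: they cut each arc into a head and a tail, and attach a gadget that forbids 2-cycles. To improve on this, one would like to cut the arcs more finely and add gadgets that also forbid triangles. Paluch's later 7/10-approximation [13], a simplified version of a preprint claiming 3/4 [11], proceeds differently. It first computes a cycle cover, builds gadgets for selected short cycles, and then combines two covers. She observes that her gadgets cannot forbid all triangles at once. This leaves open whether other gadgets can.

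We show that they cannot, in two settings. In both, the matching graph may have any size but does not depend on the weights, $k$ is a constant, and $n$ is large.

- **General graphs.** Suppose that each arc is cut into at most $k$ pieces, every tour extends to a perfect matching, and no fractional perfect matching uses more than $k$ pieces at one city. Then some perfect matching contains all pieces of many disjoint triangles. Hence $OPT$ can be as small as 2/3 of the matching weight, even if the nonnegative shares of the pieces are chosen after seeing the instance. The graph of [14] is of this kind, so the bound is attained.
- **Bipartite graphs.** Suppose that the matching weights are fixed nonnegative combinations of the arc weights, each arc weight occurs at most $k$ times, and the maximum perfect matching is an upper bound on $OPT$. Then the ratio is at most $2/3+o(1)$, with no further assumption.

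These results need no complexity assumption. They limit analyses that compare a tour with the weight of the matching, and they do not apply to graphs built from the instance, as in [13].

Half-edges have also been used for weights zero and one [12] and for the symmetric problem [1]. We know of no earlier lower bound for the method. The NP-hardness bound of Karpinski and Schmied [6] excludes only guarantees above 203/204. The closest impossibility results concern exact representations. Some relations cannot be realized by matching gadgets [4, 7], and Fiorini and Pashkovich [2] show that uncapacitated flow formulations of the traveling salesman polytope have exponential size. A relaxation has much more freedom, since its matchings may contain incomplete arcs in arbitrary patterns.

The main idea is that a graph which enforces the degree constraints, even up to a constant factor, must resemble the graph of [14]. The degree bound at each city has a dual certificate, and these certificates assign a vector to each node. Similar vectors are derived from degree equations in [2]. After an application of Ramsey's theorem, the vectors identify one region for each city and one for each pair of cities. A pair region can detect a 2-cycle, but a city region acts as a matroid of bounded rank and cannot tell most partners apart. We may therefore take a matching that represents many paths and exchange partners until triangles appear. The exchanges use the representative families of Lovász and Marx [8, 9] and an alternating path argument of Mendelsohn and Dulmage [10].

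## 2 Cycle Covers with Pieces

The cities are $1,\dots,n$. We reserve the words *node* and *edge* for the undirected matching graph $H$. A *fractional perfect matching* is a nonnegative vector on the edges with sum 1 at every node.

▶ **Definition 1.** A *$k$-frame* is a graph $H$ that has a perfect matching, together with pairwise disjoint sets $S(e)$ of at most $k$ edges, one for each arc $e$. These edges are the *pieces* of $e$. We require that

(i) $\sum_{e \text{ incident to } v} x(S(e))\le k$ for every city $v$ and every fractional perfect matching $x$.

A $k$-frame is a *$k$-piece relaxation* if every arc has a piece and

(ii) for every tour, some perfect matching contains all pieces of its arcs.

Given $w$, each $w(e)$ is divided into nonnegative shares among the pieces of $e$, by any rule, which may depend on all of $w$. Other edges have weight 0. We write $val(w)$ for the maximum weight of a perfect matching. By (ii), $val(w)\ge OPT(w)$.

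The graph of [14] is a 4-piece relaxation. To check (i), let $t_{ij}$ and $h_{ij}$ be the values of $x$ on the tail and the head of $(i,j)$. The six gadget nodes of the pair $\{i,j\}$ induce a 6-cycle. Comparing the degree equations of its two color classes gives $t_{ij}+h_{ji}=h_{ij}+t_{ji}$. The left sides sum to 2 over all $j$, so the sum in (i) equals 4.

▶ **Definition 2.** A *read-$k$ relaxation* is a graph $H$ with a perfect matching and fixed coefficients $\varphi(h,e)\ge0$, of which at most $k$ are nonzero for each arc $e$. Edge $h$ has weight $\sum_e\varphi(h,e)w(e)$, and we require $val(w)\ge OPT(w)$ for all $w\ge0$.

The *ratio* of a relaxation of either kind is $\inf_{w\neq 0} OPT(w)/val(w)$.

We use three facts from [15]:

- A fractional perfect matching of a bipartite graph is a convex combination of perfect matchings.
- With integer weights, the bipartite perfect matching problem has an integral optimal dual solution.
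- Duals of transversal matroids are representable over $\mathbb R$.

We also use Ramsey's theorem [3] in the following form. Suppose that tuples of cities of bounded length are colored with boundedly many colors. Then every sufficiently large set of cities has a *homogeneous* subset of prescribed size, in which the color of a tuple depends only on the relative order of its entries, including ties.

Until the end of Section 3, we fix a $k$-frame and a perfect matching $M_0$, and put $K=2k$. We delete all edges that lie in no perfect matching. This preserves (i) and (ii).

▶ **Lemma 3.** *For every city $v$ there is an integer function $y_v$ on the nodes, with $|y_v|\le K$ and $\sum_u y_v(u)\le K$, such that $y_v(u)+y_v(u')$ is nonnegative on every edge $uu'$ and positive on every piece of an arc incident to $v$.*

**Proof.** Give these pieces weight 1 and all other edges weight 0. A perfect matching of the bipartite double cover of $H$ projects to twice a fractional perfect matching of $H$, so its weight is at most $K$. Take an integral optimal dual solution and add its values on the two copies of each node. This gives a function $z$ with all the required properties except possibly $|z|\le K$.

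For an integer $\theta\ge1$, let $z^\theta(u)$ be $1$ if $z(u)\ge\theta$, $-1$ if $z(u)\le-\theta$, and $0$ otherwise. Then $z=\sum_\theta z^\theta$, and $z^\theta(u)+z^\theta(u')\ge0$ on every edge. Summing over a perfect matching shows that the total of $z^\theta$ is a nonnegative integer. If this total is zero, then $z^\theta(u)+z^\theta(u')=0$ on every edge, because every edge lies in a perfect matching. Let $y_v$ be the sum of the at most $K$ functions $z^\theta$ with positive total. ◀

We call $y_v(u)+y_v(u')$ the *load* of $uu'$ at $v$. Every perfect matching has at most $K$ edges with positive load at $v$. The endnodes of these edges in $M_0$ are the *ports* of $v$.

Number the ports of each city, the pieces of each arc, and the two endnodes of each piece. Pieces may also carry tags from a fixed finite set, which we need in Theorem 11. Choose a large set $I$ of cities that is homogeneous for the following data of a triple $(a,b,v)$:

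- the number of ports of $a$, and the value of $y_v$ on each of them;
- the number of pieces of $(a,b)$, their tags, which of them lie in $M_0$, and the values of $y_v$ on their endnodes.

No piece of an arc within $I$ lies in $M_0$. Otherwise, by homogeneity, $M_0$ would contain $|I|-1>k$ pieces at one city.

From now on we consider only cities of $I$ and their ports. Write $y(u)=(y_v(u))_{v\in I}$. Let $\mathbf 1$ be the all-ones vector and $\mathbf 1_a$ the unit vector of $a$. We record two facts.

**(A)** If $u$ is not a port, then its $M_0$-partner is not a port and has vector $-y(u)$.

**(B)** If $u$ is a port of $s$, then $y(u)$ is constant on the cities below $s$ and constant on the cities above $s$. In particular, if $y(u)$ equals $\gamma$ at both $\min I$ and $\max I$, then $y(u)-\gamma\mathbf 1$ is a multiple of $\mathbf 1_s$.

▶ **Definition 4.** For distinct cities $a,b\in I\setminus\{\min I,\max I\}$, define the following sets of nodes, where $\gamma$ ranges over the integers and $\alpha,\beta$ over the positive integers:

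- $X_a$ consists of the nodes with $y(u)=\gamma\mathbf 1+\alpha\mathbf 1_a$;
- $N_a$ consists of the non-ports with $y(u)=\gamma\mathbf 1-\alpha\mathbf 1_a$;
- $P_{ab}$ consists of the non-ports with $y(u)=\gamma\mathbf 1+\alpha\mathbf 1_a-\beta\mathbf 1_b$.

The nodes of $P_{ab}\cup P_{ba}$ are the *inner nodes* of the pair $ab$. Let $E_{ab}$ be the set of edges between $X_a\cup P_{ab}$ and $X_b\cup P_{ba}$. A *link* of $ab$ is a matching in $E_{ab}$ that covers all inner nodes. Its *ends at $a$* are the nodes of $X_a$ that it covers.

Since $|I|\ge5$, the sets $X_a$, $N_a$ and $P_{ab}$ are pairwise disjoint. By (A), $M_0$ matches $P_{ab}$ onto $P_{ba}$. We call this the *idle link*. It follows that every link has equally many ends at $a$ and at $b$.

Likewise, $M_0$ matches $N_a$ onto the non-ports of $X_a$. By (B), every port in $X_a$ is a port of $a$, so $r_a:=|X_a|-|N_a|\le2K$. Call $Z\subseteq X_a$ a *base at $a$* if $N_a$ can be matched onto $X_a\setminus Z$. These sets are the bases of the dual of a transversal matroid, of rank $r_a$.

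We next show that every perfect matching respects these regions along most members of a suitable family of paths.

▶ **Definition 5.** Take four *guards* $\min I=g_0<g_1<g_2<g_3=\max I$. The three open intervals of $I$ between them are the *blocks* $A,B,C$. A *test family* consists of $q$ disjoint directed paths, each of the form
$$c_0,\ a_1,b_1,c_1,\ \dots,\ a_L,b_L,c_L,\ a_{L+1}\qquad(a_j\in A,\ b_j\in B,\ c_j\in C).$$
Within a block, the cities of each path increase with their index, and different paths do not interleave. Each block thus orders the paths. We require that no two of these three orders agree, or are opposite, on a set of more than $3\sqrt q$ paths.

For large $q$, three random orders meet this requirement. Indeed, the expected number of monotone subsequences of length $m$ in a random permutation is $2\binom qm/m!\le2(\mathrm e^2q/m^2)^m$.

▶ **Lemma 6.** *Given a test family and a perfect matching $M$, we can discard $O(\sqrt q)$ paths, with a constant depending only on $k$, so that the following hold on the remaining paths.*

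1. *For every city $a$, $M$ matches $N_a$ into $X_a$.*
2. *For any two cities $a,b$ in different blocks, $M\cap E_{ab}$ is a link.*
3. *For every path arc $(a,b)$, all its pieces in $M$ lie in $E_{ab}$.*

**Proof.** Consider the cycles of $M\triangle M_0$. On each cycle, the $M$-edges and the $M_0$-edges have the same total load. On a cycle without ports, all loads are therefore zero. Such a cycle contains no piece of an arc within $I$, and its $M$-edges join non-ports with opposite vectors. So its nodes cause no violation of the three claims. The same holds for the edges of $M\cap M_0$.

Cut the other cycles by removing the $M_0$-edges between ports. We get *segments* $u_0u_1\dots u_{2m+1}$, in which $u_{2i}u_{2i+1}\in M$ and only $u_0$ and $u_{2m+1}$ are ports. Put $p_0=y(u_0)$ and $p_{i+1}=-y(u_{2i+1})$. By (A), $p_i=y(u_{2i})$ for $i\le m$. Hence $p_i-p_{i+1}$ is the load vector of $u_{2i}u_{2i+1}$, and
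$$p_0\ge p_1\ge\dots\ge p_{m+1}.$$
A segment is *bad* if one of its edges has positive load at a guard, and *good* otherwise. There are at most $4K$ bad segments.

*Bad segments.* First discard every path that has a city $a$ for which a bad segment meets $N_a$, or meets $P_{ab}\cup P_{ba}$ for some $b$. At such a node, the corresponding $p_i$ has the form $\gamma\mathbf 1+d$, where $|\gamma|\le K$ and $d$ has at most two nonzero coordinates, one of them $a$. For fixed $\gamma$, the positive support of $d$ shrinks along the segment and the negative support grows. So each bad segment accounts for at most $4(2K+1)$ cities.

Next discard every path that has an arc with a piece on a bad segment. To count these paths, fix a bad segment, an ordered pair of blocks, a piece number, and the endnode number at which the segment enters the piece. Suppose that the segment enters such a piece of a path arc $(a,b)$ at $u$, and later such a piece of a path arc $(a',b')$ at $u'$. Then $a\ne a'$ and $b\neq b'$. Moreover $y(u)\ge y(u')$, strictly at $a$ and at $b$.

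By homogeneity, there is one function $f$ such that $y_v(u)=f(\operatorname{sgn}(v-a))$ and $y_v(u')=f(\operatorname{sgn}(v-a'))$ for all $v$ in the block of $a$. Put $\sigma=\operatorname{sgn}(a'-a)$. The coordinates $a'$ and $a$ give
$$f(\sigma)\ge f(0)>f(-\sigma).$$
Thus $f$ determines $\sigma$. In the same way, the sign of $b'-b$ is determined. The arcs in question are therefore monotone in both blocks, and lie on at most $3\sqrt q$ paths. In total we have discarded $O(\sqrt q)$ paths.

*Good segments.* Let $u_0$ be a port of $s$ and $u_{2m+1}$ a port of $s'$. On a good segment, all $p_i$ agree at the guards. If some $p_i$ has the same value $\gamma$ at $g_0$ and $g_3$, then (B) gives integers $\alpha,\beta$ with
$$p_0=\gamma\mathbf 1+\alpha\mathbf 1_s,\qquad p_{m+1}=\gamma\mathbf 1-\beta\mathbf 1_{s'}.\tag{1}$$

For claim 1, let $u\in N_a$ lie on a good segment, oriented so that $u=u_{2i+1}$. Then $p_{i+1}=\gamma\mathbf 1+\alpha'\mathbf 1_a$ with $\alpha'>0$, so (1) applies. From $p_{i+1}\le p_i\le p_0$ we get $s=a$ and $u_{2i}\in X_a$.

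For claim 2, let $u=u_{2i+1}\in P_{ba}$. Then $p_{i+1}=\gamma\mathbf 1+\alpha'\mathbf 1_a-\beta'\mathbf 1_b$ with $\alpha',\beta'>0$. Again (1) applies with $s=a$. Hence $p_i=\gamma\mathbf 1+\alpha''\mathbf 1_a-\beta''\mathbf 1_b$ with $\alpha''>0$ and $\beta''\ge0$. If $\beta''=0$, then $u_{2i}\in X_a$. Otherwise $i>0$, so $u_{2i}$ is not a port and lies in $P_{ab}$. The case $u\in P_{ab}$ is symmetric.

For claim 3, let a good segment contain a piece of $(a,b)$. The vector
$$p_0-p_{m+1}=y(u_0)+y(u_{2m+1})$$
is positive at $a$ and $b$ and zero at the guards. By (B), it is constant on each interval of $I$ that avoids $s$ and $s'$. Let $g<a<g'$ be the guards next to $a$. If $a\notin\{s,s'\}$, then one of $s,s'$ lies in $[g,a)$ and the other in $(a,g']$. The value at $b$ then equals the value at $g_0$ or $g_3$, a contradiction. The same argument applies to $b$, so we may orient the segment with $s=a$ and $s'=b$.

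Some guard lies between $a$ and $b$. One of $p_0,p_{m+1}$ has equal values at this guard and at $g_0$, and the other has equal values at this guard and at $g_3$. Hence (1) applies, and $p_i=\gamma\mathbf 1+\alpha_i\mathbf 1_a-\beta_i\mathbf 1_b$ for all $i$, with $\alpha_i,\beta_i\ge0$ and $\beta_0=\alpha_{m+1}=0$. If the piece is $u_{2i}u_{2i+1}$, its positive loads give $\alpha_i>0$ and $\beta_{i+1}>0$. As in claim 2, $u_{2i}\in X_a\cup P_{ab}$ and $u_{2i+1}\in X_b\cup P_{ba}$. ◀

We call the remaining paths *clean*. For a city $a$ on a clean path, let $Z_a$ be the set of nodes of $X_a$ that $M$ does not match to $N_a$. It is a base at $a$, and it contains the ends at $a$ of all the links $M\cap E_{ab}$.

## 3 Exchanging Links

Represent the matroid at $a$ by vectors in $\mathbb R^{r_a}$. For a list $U$ of nodes of $X_a$, let $\wedge U$ be the exterior product of their vectors. It lies in a space of dimension at most $D:=2^{2K}$. A list of length $r_a$ is a base, without repetitions, exactly when its product is nonzero.

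▶ **Lemma 7.** *Every pair $ab$ has a family of* standard links*, chosen independently of $M$ and of size bounded in terms of $k$, with the following property. In the situation of Lemma 6, the link on an arc of a clean path can be replaced by a standard link containing at least the same pieces of that arc. After rematching $N_a$ into $X_a$ and $N_b$ into $X_b$, the matching is again perfect, and no other edge has changed.*

**Proof.** Fix a set $S$ of pieces of $(a,b)$ and $(b,a)$, and a number $d\le2K$. Consider the links that contain $S$ and have $d$ ends on each side. To a link with ends $U$ at $a$ and $W$ at $b$, assign the tensor $\wedge U\otimes\wedge W$. Choose at most $D^2$ of these links whose tensors span all the others. The standard links are those chosen for some $S$ and $d$.

Now let the link of $M$ have ends $U$ and $W$. Identifying top exterior powers with $\mathbb R$, consider the linear functional
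$$\xi\otimes\zeta\ \mapsto\ \bigl(\xi\wedge(\wedge(Z_a\setminus U))\bigr)\cdot\bigl(\zeta\wedge(\wedge(Z_b\setminus W))\bigr).$$
It is nonzero on the tensor of this link, hence on the tensor of a standard link with the same $S$ and $d$. The ends of that standard link complete $Z_a\setminus U$ and $Z_b\setminus W$ to bases. So $N_a$ and $N_b$ can be rematched. ◀

Number the standard links of each pair, and call these numbers *types*. Number also the ends of each standard link on each side.

The next lemma joins one side of a link to the opposite side of another while keeping their common pieces.

▶ **Lemma 8.** *Let $\ell,\ell'$ be links of a pair $ca$, with ends $U,U'$ at $c$ and $W,W'$ at $a$. There are links $\ell_0,\dots,\ell_4$ of this pair whose ends partition the disjoint unions $U\sqcup U'$ and $W\sqcup W'$, such that $\ell_0\supseteq\ell\cap\ell'$ and the ends are taken from the following sets.*

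| | $\ell_0$ | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ |
|---|---|---|---|---|---|
| ends at $c$ | $U'$ | $U'$ | $U'$ | $U$ | $U$ |
| ends at $a$ | $W$ | $W$ | $W'$ | $W$ | $W'$ |

**Proof.** The components of $\ell\triangle\ell'$ are alternating paths and cycles in the bipartite graph $E_{ca}$. No path joins $U\setminus U'$ to $W'\setminus W$, since it would have even length and endnodes on opposite sides.

Let $\ell_0$ consist of $\ell\cap\ell'$, the $\ell'$-edges of the paths with an endnode in $U\setminus U'$, and the $\ell$-edges of all other components. This is a link with ends in $U'$ and $W$. Let $\ell^*$ consist of $\ell\cap\ell'$ and the remaining edges of $\ell\triangle\ell'$. This is also a link, and $\ell_0,\ell^*$ together cover every node as often as $\ell,\ell'$ do. We may therefore identify the ends of $\ell^*$ with the elements of the two disjoint unions that $\ell_0$ has not taken.

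The symmetric difference of $\ell^*$ and the idle link contains disjoint paths that pair up the ends of $\ell^*$. Each has odd length, so it joins an end at $c$ to an end at $a$. Sort these paths into four classes, according to the last four columns of the table. Augmenting the idle link along each class gives $\ell_1,\dots,\ell_4$. ◀

Fix one such decomposition for each ordered pair of cities and each ordered pair of its standard links. For a set $\Theta$ of end numbers, let $U^\lambda_{ab}[\Theta]$ list the corresponding ends at $a$ of the type $\lambda$ link of $ab$. Choose a large set $J\subseteq I\setminus\{\min I,\max I\}$ that is homogeneous for:

- the number of standard links of a pair, their numbers of ends, and which numbered pieces they contain;
- the partitions of the numbered ends in Lemma 8;
- the dimension of the span of $\wedge U^\lambda_{ab_1}[\Theta],\dots,\wedge U^\lambda_{ab_m}[\Theta]$, for all $\lambda$, $\Theta$ and $m\le D+1$.

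The number of colors depends only on $k$. The sets of Definition 4 remain defined with respect to $I$. The last item has the following consequence.

**(C)** Fix $a\in J$, $\lambda$ and $\Theta$, and let $b$ range over the cities of $J$ on one side of $a$. A linear functional that is nonzero on $\wedge U^\lambda_{ab}[\Theta]$ for one $b$ vanishes for at most $D$ choices of $b$.

To see this, we may assume that there are more than $D$ choices. The dimension spanned by $m\le D+1$ of the vectors depends only on $m$ and is at most $D$. So it is the same for $m$ and $m+1$, for some $m\le D$. Then any $m$ of the vectors span all of them.

Now take a test family inside $J$ and a perfect matching $M$. Apply Lemma 7 to all arcs of the clean paths. This preserves claims 1 and 2 of Lemma 6. Let $\mathcal Q$ be a set of clean paths that all have the same sequence of types.

A *plan* for $t$ such paths is specified in terms of path numbers and positions along the paths. It *opens* some arcs. At each endpoint $a$ of an opened arc, with other endpoint $b$ and type $\lambda$, it partitions the end numbers into *groups* $\Theta$, which may be empty. Each group is given a *new partner* $b^*$, in the block of $b$ and on a path other than that of $a$. Different groups at one city must have partners on different paths. We call $ab^*$ a *new pair*, and the nodes of $U^\lambda_{ab^*}[\Theta]$ *new ends*.

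▶ **Lemma 9.** *Fix a plan, and choose a sequence of $t$ distinct paths of $\mathcal Q$ uniformly at random. With probability $1-O(1/|\mathcal Q|)$, where the constant depends only on $k$ and the plan, the new ends are distinct and $H$ has a matching that misses exactly the new ends and the inner nodes of the new pairs.*

**Proof.** Fix an endpoint $a$ of an opened arc, and condition on its path. Treat its groups one at a time. For each group, reveal the new partner $b^*$ and replace $U^\lambda_{ab}[\Theta]$ by $U^\lambda_{ab^*}[\Theta]$ in the list $Z_a$.

Suppose that the list is a base before this step. Taking the exterior product with the rest of the list is then a linear functional that is nonzero on $\wedge U^\lambda_{ab}[\Theta]$. By (C), the list remains a base for all but $D$ choices of $b^*$. Also, the link $M\cap E_{ab^*}$ has ends for at most $2K$ choices of $b^*$, because $|Z_a|\le2K$. The path of $b^*$ has not been revealed earlier in the treatment of $a$. So the probability of either failure is at most $(D+2K)/(|\mathcal Q|-t)$. Take a union bound over all groups.

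If there is no failure, modify $M$ as follows. Replace the links on the opened arcs by idle links. Delete the links on the new pairs, which have no ends. At each endpoint $a$ of an opened arc, rematch $N_a$ onto the complement in $X_a$ of the new base. The nodes of this base that are not new ends keep their edges of $M$. The result is the required matching. ◀

## 4 Perfect Matchings with Triangles

▶ **Theorem 10.** *For all $k$ and $t$ there is an $n_0$ such that every $k$-piece relaxation on $n\ge n_0$ cities has a perfect matching containing all pieces of $t$ disjoint directed triangles.*

**Proof.** We may assume that $t\ge5$. Take a test family inside $J$ with $L=1$ and $q$ large, and write its paths as $\bar c,a,b,c,\bar a$. The family extends to a tour, so some perfect matching contains all its pieces.

By Lemmas 6 and 7 and the pigeonhole principle, there is an arbitrarily large set $\mathcal Q$ of clean paths whose four arcs have the same types $\lambda,\mu,\nu,\lambda'$, in this order. Each of these links contains all pieces of its arc. By homogeneity, the same is true of the link of that type on any arc of $J$ between the same ordered pair of blocks.

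Index $t$ paths by superscripts $i\in\mathbb Z_t$ and open all their arcs. We intend to insert the links below. Here $\ell_0,\dots,\ell_4$ are given by Lemma 8, applied to the standard links $\ell$ of type $\lambda$ and $\ell'$ of type $\lambda'$ of the new pair.

| new pair | link |
|---|---|
| $a^i\,b^{i+1}$ | type $\mu$ |
| $b^i\,c^{i+1}$ | type $\nu$ |
| $c^{i+2}\,a^i$ | $\ell_0$ |
| $c^{i+3}\,a^i$ | $\ell_1$ |
| $c^i\,\bar a^{i+1}$ | $\ell_2$ |
| $\bar c^{\,i}\,a^{i+1}$ | $\ell_3$ |
| $\bar c^{\,i}\,\bar a^{i+2}$ | $\ell_4$ |

On the first and last arcs of a path, the cities $\bar c,c,a,\bar a$ hold the end numbers of $U,U',W,W'$, respectively. The partition in Lemma 8 is the same for all new pairs between $C$ and $A$. So the table partitions the end numbers at every city into groups and gives each group a partner.

The partners of $a^i$ lie on paths $i+1,i+2,i+3,i-1$, and those of $c^i$ on paths $i-1,i-2,i-3,i+1$. For $b^i$ the paths are $i\pm1$, for $\bar c^{\,i}$ they are $i+1,i+2$, and for $\bar a^i$ they are $i-1,i-2$. Since $t\ge5$, this is a plan.

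By Lemma 9, for some choice of paths there is a matching that misses exactly the nodes covered by the links in the table, and these links are disjoint. Adding them gives a perfect matching. It contains all pieces of $(a^i,b^{i+1})$ and $(b^{i+1},c^{i+2})$. It also contains all pieces of $(c^{i+2},a^i)$, because $\ell_0\supseteq\ell\cap\ell'$. ◀

In a read-$k$ relaxation, the edges that read an arc need not be used together, so Lemma 8 does not suffice. For bipartite graphs we can average along a long path instead.

▶ **Theorem 11.** *For all $k$, $t$, $\rho\ge1$ and $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. Let a bipartite read-$k$ relaxation on $n\ge n_0$ cities satisfy $val(w)\le\rho\, OPT(w)$ for all $w\ge0$. Then $val(w)\ge(3-\varepsilon)t$ for the indicator vector $w$ of some $t$ disjoint directed triangles.*

**Proof.** Again assume that $t\ge5$. Replacing edges by paths of odd length, we may assume that each edge reads at most one arc. Delete the edges that lie in no perfect matching.

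*A frame.* Put $\eta=\varepsilon/7$ and $\delta=\eta/k$. Let the pieces of $e$ be the edges $h$ with $\varphi(h,e)\ge\delta$. Tag each piece with its coefficient, rounded down to a multiple of $\delta$. The *value* of $e$ in a matching is the sum of the tags of its pieces in that matching. Rounding loses at most $\eta$ per arc.

Taking $w$ to be the indicator of one arc shows that all tags, and all values in perfect matchings, are at most $\rho$. Taking $w$ to be the indicator of the arcs at one city shows that a perfect matching has at most $2\rho/\delta$ pieces there. Since $H$ is bipartite, this bound also holds for fractional perfect matchings. We thus have a $k'$-frame with $k'=\max\{k,\lceil2\rho/\delta\rceil\}$, and Sections 2 and 3 apply. Let $\Lambda$ bound the number of types. By homogeneity, the value of an arc of $J$ in a standard link depends only on the type and on the order of its two cities.

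Consider a tuple of distinct cities $(\bar c^{\,i},a^i,b^i,c^i,\bar a^i)_{i\in\mathbb Z_t}$. Call $c^{i+2}a^i$ and $\bar c^{\,i}\bar a^{i+1}$ its *closing pairs*. The tuple *admits* $(\lambda,\mu,\nu,\lambda')$ if some matching contains the type $\mu$ links of all pairs $a^ib^{i+1}$ and the type $\nu$ links of all pairs $b^ic^{i+1}$, and misses exactly:

- the inner nodes of the closing pairs;
- the ends at all $a^i$ and $\bar c^{\,i}$ of the type $\lambda$ links of the closing pairs;
- the ends at all $c^i$ and $\bar a^i$ of the type $\lambda'$ links of the closing pairs.

We choose $J$ to be homogeneous also for the set of quadruples that a tuple admits.

*A balanced set of positions.* Take a test family inside $J$ with $L\ge\rho(1+3\Lambda)/\eta$ and $q$ large. Let $M$ be a maximum weight perfect matching for the indicator vector of its arcs. Since $val\ge OPT$, these arcs have average value at least $1-\eta$. Hence at least an $\eta/\rho$ fraction of the paths have average value at least $1-2\eta$. By Lemmas 6 and 7, there is an arbitrarily large set $\mathcal Q$ of such paths that are clean and have the same sequence of types.

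Let $\mu_j,\nu_j,\lambda_j$ be the types on $(a_j,b_j)$, $(b_j,c_j)$, $(c_j,a_{j+1})$. For $1\le j\le L$, let $v_j\le3\rho$ be the sum of the values of these three arcs. Then
$$\sum_{j=1}^L v_j\ge3L(1-2\eta)-\rho.$$
Remove closed subwalks from the walk $\lambda_0,\lambda_1,\dots,\lambda_L$ until fewer than $\Lambda$ steps remain. Let $\Gamma$ be the set of indices $j$ of the removed steps $(\lambda_{j-1},\lambda_j)$. Then
$$\{\lambda_{j-1}:j\in\Gamma\}=\{\lambda_j:j\in\Gamma\}\quad\text{as multisets},\tag{2}$$
and the average of $v_j$ over $\Gamma$ is at least $3-6\eta-\rho(1+3\Lambda)/L\ge3-\varepsilon$.

*Averaging.* For each $j\in\Gamma$, consider the following plan. On each of the $t$ paths, write $c_{j-1},a_j,b_j,c_j,a_{j+1}$ as $\bar c,a,b,c,\bar a$, and open the four arcs between them. Each side of each opened link forms one group. The new pairs are $a^ib^{i+1}$, $b^ic^{i+1}$ and the closing pairs.

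By Lemma 9 and a union bound, one choice of $t$ paths works for all these plans. Inserting the links of types $\mu_j$ and $\nu_j$ shows that the tuple of plan $j$ admits $(\lambda_{j-1},\mu_j,\nu_j,\lambda_j)$. By Definition 5, these tuples all have the same relative order. By homogeneity, a single tuple therefore admits all these quadruples. Fix this tuple, and let $M_j$ be a matching that witnesses the quadruple for $j$.

Let $R_j$ be the union of the type $\lambda_j$ links of the closing pairs. Writing $\chi$ for incidence vectors, put
$$x=\frac1{|\Gamma|}\sum_{j\in\Gamma}\bigl(\chi^{M_j}+\chi^{R_j}\bigr).$$
The $j$-th term has degree 1 at every node, except in the sets $X_{a^i}$ and $X_{\bar c^{\,i}}$. There, the ends of type $\lambda_j$ gain one unit and the ends of type $\lambda_{j-1}$ lose one. By (2), these deviations cancel, so $x$ is a fractional perfect matching.

Let $w$ be the indicator vector of the triangles $a^i,b^{i+1},c^{i+2}$. The $j$-th term has weight at least $tv_j$, so $x$ has weight at least $(3-\varepsilon)t$. Since $H$ is bipartite, so does some perfect matching. ◀

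Bipartiteness cannot be omitted from Theorem 11. For even $n$, twice the maximum weight of a set of vertex-disjoint arcs lies between $OPT$ and $2\,OPT$. The usual reduction to perfect matching makes this a nonbipartite read-1 relaxation, and it gives $t$ disjoint triangles the value $2t$. Its ratio, however, is only 1/2. We leave open whether some nonbipartite read-$k$ relaxation beats 2/3. We also leave open whether Theorem 10 holds when (i) is assumed only for integral perfect matchings.

▶ **Corollary 12.** *For every fixed $k\ge4$ and all sufficiently large $n$, the best ratio of a $k$-piece relaxation of MAX ATSP is exactly 2/3. For every fixed $k$, bipartite read-$k$ relaxations have ratio at most $2/3+o(1)$ as $n\to\infty$.*

**Proof.** Give weight 1 to the arcs of the triangles in Theorem 10 and weight 0 to all other arcs. A tour contains at most two arcs of each triangle, so $OPT\le2t$. The perfect matching has weight $3t$ for every division of the weights. The ratio is therefore at most 2/3. It is attained by the 4-piece relaxation of [14], for which $OPT(w)\ge\frac23val(w)$ holds for all $w\ge0$ [14, Lemmas 2 and 3].

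If a bipartite read-$k$ relaxation has ratio at least 2/3, then Theorem 11 applies with $\rho=3/2$. For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, its ratio is at most $2/(3-\varepsilon)$. ◀
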